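# A SHORT PROOF OF A GLOBAL STABILITY CRITERION FOR TRAFFIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Papageorgiou gave a criterion for robust global exponential stability of the uncongested equilibrium of a discrete-time traffic network with proportional merging. It requires a box-shaped trapping region, linear bounds on the demands and on the dynamics of each component, and a gain matrix of spectral radius less than 1. This paper gives a short, self-contained proof with the same gain matrix. The case analysis of the original proof is replaced by one scalar inequality, obtained by subtracting two identities. The argument also removes a capacity hypothesis and allows zero external inflows, so that the criterion for freeways becomes a special case.

**Keywords:** discrete-time systems, vector Lyapunov functions, traffic networks.

## 1. Introduction

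This paper has three aims:

- to give a short proof of the main theorem of Karafyllis and Papageorgiou on traffic networks, [1, Theorem 3.1];
- to show that two of its hypotheses, the capacity condition [1, (3.18)] and the strict positivity of the external inflows, can be dropped while the others are kept;
- to correct a detail in the abstract stability criterion [1, Theorem 2.3], through which the original proof passes.

Comparison by means of vector Lyapunov functions is classical (see [3,4]). It was combined with trapping regions in [1], and this combination was later used for feedback design in [5]. Other stability results for traffic models exploit monotone or compartmental structure (see [6,7,8]). The theorem considered here makes no monotonicity assumption on the demand functions, and the only earlier proof known to us is that of its authors. All numbering and all comparisons refer to the arXiv text [1]; we have not examined the journal version [2].

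The difficulty of the theorem lies at the junctions. The fraction of the attempted inflow that a component admits depends on all of its upstream neighbours, and it must be compared with the fraction admitted when all but one of them are frozen at equilibrium. In [1], the comparison point is selected by an intermediate value argument. One of the remaining cases is excluded by the capacity condition, and the other is treated by a chain of five manipulations of nested quotients.

Here the comparison point is explicit: it is the state truncated at given thresholds. The admitted fraction is characterized by a complementarity relation that contains no quotient, and a single subtraction gives the required estimate in all cases (Lemma 3.3). Writing complementarity as the vanishing of a minimum is a standard device (see [9]). From [1] we keep the Lyapunov functions $|x_i-x_i^*|$, the comparison with a frozen network, and the two elementary bounds (3.11). No result of [1] is assumed.

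Section 2 contains the definitions and the abstract criterion. The main theorem is proved in Section 3, which uses nothing from Section 2 except the two definitions. Section 4 treats freeways.

**Notation.** The following conventions are used.

* $\Re_+:=[0,+\infty)$ and $z_+:=\max(0,z)$. Inequalities between vectors hold componentwise.
* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. The same symbols denote the induced matrix norms.
* $K_\infty$ and $KL$ are the usual classes of comparison functions.
* $\rho(\Gamma)$ is the spectral radius of $\Gamma$. We use the standard fact that, if $\rho(\Gamma)<1$, then in any matrix norm there are $C\ge1$ and $q\in(0,1)$ such that $\Gamma^k$ has norm at most $Cq^k$ for all $k\ge0$.

## 2. Vector Lyapunov Criteria with a Trapping Region

Let $S\subseteq\Re^n$ be closed, let $D$ be a non-empty compact subset of a Euclidean space, and let

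$$x^+=F(d,x),\qquad x\in S,\ d\in D,\tag{2.1}$$

where $F:D\times S\to S$ and $x^*\in S$ satisfy $F(d,x^*)=x^*$ for all $d\in D$. A solution is any sequence in $S$ with $x(t+1)=F(d(t),x(t))$ and $d(t)\in D$ for $t\geq 0$.

**Definition 2.1:** *A set $A\subseteq S$ is a trapping region if there is an integer $m\ge0$ such that every solution lies in $A$ at all times $t\ge m$.*

The constant solution shows that $x^*\in A$.

**Definition 2.2:** *The point $x^*$ is Robustly Globally Asymptotically Stable (RGAS) if there is $\sigma\in KL$ such that $|x(t)-x^*|\le\sigma(|x(0)-x^*|,t)$ for all solutions and all $t\ge0$. It is Robustly Globally Exponentially Stable (RGES) if one can take $\sigma(r,t)=Mq^tr$ with $M>0$ and $q\in(0,1)$.*

For systems without $d$ we write GES. The next result is [1, Theorem 2.3], with its exponential part corrected.

**Theorem 2.3:** *Let $F$ be locally bounded and continuous at every point of $D\times\{x^*\}$, and let $A$ be a trapping region. Suppose that $V:S\to\Re_+^l$, $\alpha_1\le\alpha_2$ in $K_\infty$, and $\Gamma\in\Re_+^{l\times l}$ satisfy $\rho(\Gamma)<1$ and*

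$$\alpha_1(|x-x^*|)\le\|V(x)\|\le\alpha_2(|x-x^*|),\qquad V(F(d,x))\le\Gamma V(x)\qquad\text{on }D\times A.\tag{2.2}$$

*Then $x^*$ is RGAS. If moreover $\alpha_i(r)=K_ir^p$ with $K_1,K_2,p>0$, then $x^*$ is RGES if and only if there is $K\ge1$ with*

$$|F(d,x)-x^*|\le K|x-x^*|\qquad\text{on }D\times S.\tag{2.3}$$

**Proof:** We follow [1], using the fixed time $m$ in place of an entry time. Let $\beta(r)$ be the supremum of $|x(t)-x^*|$ over $t\le m$ and over all solutions with $|x(0)-x^*|\le r$. By compactness, $F$ is bounded on bounded sets, and $F(d,x)\to x^*$ uniformly in $d$ as $x\to x^*$. Hence the non-decreasing function $\beta$ is finite and tends to $0$ at $0$. It is therefore majorized by the $K_\infty$ function $b(r):=r+\int_1^2\beta(r\tau)\,d\tau$.

For $t\ge m$ we have $V(x(t))\le\Gamma^{t-m}V(x(m))$, and so

$$\alpha_1(|x(t)-x^*|)\le Cq^{t-m}\alpha_2\big(b(|x(0)-x^*|)\big).\tag{2.4}$$

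This also holds for $t<m$, because then $Cq^{t-m}\ge1$. Thus $x^*$ is RGAS. Under (2.3) we may use $b(r)=K^mr$, and for $\alpha_i(r)=K_ir^p$ estimate (2.4) gives RGES. Conversely, the RGES estimate at $t=1$ gives (2.3). $\lhd$

**Example 2.4:** In [1, Theorem 2.3], the bound (2.3) is required only for $x\in S\setminus A$. This is insufficient, because a solution can leave $A$ before time $m$. Take

$$S=[-1,1],\quad x^*=0,\quad F(x)=-\sqrt{x_+},\quad A=[0,1],\quad V(x)=x_+,\quad\Gamma=0.$$

Since $F\circ F=0$, the set $A$ is a trapping region. Conditions (2.2) hold with $\alpha_1(r)=\alpha_2(r)=r$, and $F$ vanishes on $S\setminus A$. However, $|F(x)|/|x|\to\infty$ as $x\to0^+$, so the origin is not GES. The traffic theorem is unaffected, since there (2.3) holds on all of $S$. $\lhd$

## 3. The Stability Criterion for Traffic Networks

This section states and proves the main theorem. The network has $n$ components, and component $i$ holds $x_i\in[0,a_i]$ vehicles, where $a_i>0$. Put $S=[0,a_1]\times\dots\times[0,a_n]$. The remaining data are:

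- attempted outflows (demands) $f_i:D\times[0,a_i]\to\Re_+$ with $f_i(d,x_i)\le x_i$;
- turning rates $p_{i,j}\ge0$ and exit rates $Q_i\ge0$, with $p_{i,i}=0$ and $Q_i+\sum_jp_{i,j}=1$;
- attempted external inflows $v_i\ge0$.

A component with free space $r\ge0$ and attempted inflow $u\ge0$ admits the fraction

$$s(r,u):=\max\{\tau\in[0,1]:\tau u\le r\}.$$

Thus $u\,s(r,u)=\min(r,u)$. The dynamics are

$$x_i^+=x_i-\Big(Q_i+\sum_jp_{i,j}\,s(a_j-x_j,u_j)\Big)f_i(d,x_i)+\min(a_i-x_i,u_i),\tag{3.1}$$

where $u_j:=v_j+\sum_kp_{k,j}f_k(d,x_k)$. For positive $v_1,\dots,v_n$ this is system (3.11) of [1]. The outflow in (3.1) lies in $[0,x_i]$ and the inflow lies in $[0,a_i-x_i]$, so $x^+\in S$. We assume that there is an uncongested equilibrium:

**(H)** *There are $x^*\in S$ and $f^*\in\Re_+^n$ such that, for all $d\in D$ and all $i$,*

$$f_i(d,x_i^*)=f_i^*=v_i+\sum_kp_{k,i}f_k^*\le a_i-x_i^*.$$

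Suppose that all demands other than that of component $i$ are frozen at their equilibrium values. The attempted inflow to component $j$ is then

$$U_{i,j}:=v_j+p_{i,j}f_i(d,x_i)+\sum_{k\ne i}p_{k,j}f_k^*,\tag{3.2}$$

and in particular $U_{i,i}=f_i^*$. If the downstream occupancies are also set to values $y_j$, the update of component $i$ becomes

$$G_i(d,x_i,y):=x_i-\Big(Q_i+\sum_jp_{i,j}\,s(a_j-y_j,U_{i,j})\Big)f_i(d,x_i)+\min(a_i-x_i,U_{i,i}).\tag{3.3}$$

**Theorem 3.1:** *Let (H) hold, and let $A=[b_1,c_1]\times\dots\times[b_n,c_n]\subseteq S$ be a trapping region for (3.1). Suppose that there are constants $L,\lambda_i,\mu_i\ge0$ and $\omega_i\in[x_i^*,a_i)$ such that, for all $d\in D$ and all $i$,*

$$|f_i(d,x_i)-f_i^*|\le L|x_i-x_i^*|\qquad\text{for }x_i\in[0,a_i],\tag{3.4}$$

$$|G_i(d,x_i,y)-x_i^*|\le\lambda_i|x_i-x_i^*|\qquad\text{for }x_i\in[b_i,c_i],\ 0\le y\le\omega,\tag{3.5}$$

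$$|f_i(d,x_i)-f_i^*|\le\mu_i|x_i-x_i^*|\qquad\text{for }x_i\in[b_i,c_i].\tag{3.6}$$

*Let $F_i$ be the supremum of $f_i$ on $D\times[b_i,c_i]$ and, reading $0/0$ as $0$, put*

$$\kappa_{i,j}:=\frac{p_{i,j}F_i}{f_j^*+p_{i,j}(F_i-f_i^*)},\qquad\eta_j:=\frac{(c_j-\omega_j)_+}{c_j-x_j^*}.$$

*Let $\Gamma$ be the matrix with entries*

$$\gamma_{i,i}:=\lambda_i,\qquad\gamma_{i,j}:=\kappa_{i,j}\eta_j+\Big(p_{j,i}+\sum_k\kappa_{i,k}p_{j,k}\Big)\mu_j\quad(j\ne i).\tag{3.7}$$

*If $\rho(\Gamma)<1$, then $x^*$ is RGES for (3.1).*

**Remark 3.2:**

- **(a)** Conditions (3.4)–(3.6) are (3.15)–(3.17) of [1], with $y_j=\theta_j\omega_j$ and with the signs in (3.16) as spelled out in [1, Remark 3.2(c)]. The matrix (3.7) is that of [1, (3.19)–(3.20)]. Assumption (H) of [1] implies ours, with $f^*=(I-P')^{-1}v$, where $P'$ is the transpose of $(p_{i,j})$. Hence Theorem 3.1 contains [1, Theorem 3.1].
- **(b)** In [1] it is further assumed that all $v_i$ are positive and that
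$$f_j^*+p_{i,j}(F_i-f_i^*)\le a_j\qquad\text{for all }i,j.\tag{3.8}$$
Neither assumption is used here.

The proof rests on the following inequality.

**Lemma 3.3:** *For all $r,u,R,U\ge0$,*

$$U\,|s(R,U)-s(r,u)|\le|R-r|+|U-u|.\tag{3.9}$$

**Proof:** Let $\tau=s(r,u)$. The numbers $r-\tau u$ and $1-\tau$ are non-negative, and one of them is zero because $\tau$ is maximal. This gives the first of the identities

$$\begin{aligned}0&=\min\big(r-\tau u,\ (1-\tau)U\big),\\ U\big(s(R,U)-\tau\big)&=\min\big(R-\tau U,\ (1-\tau)U\big).\end{aligned}$$

The second follows from $U\,s(R,U)=\min(R,U)$. Subtract them. Since the minimum is 1-Lipschitz in its first argument, the left side of (3.9) is at most $|R-r|+\tau|U-u|$. $\lhd$

**Proof of Theorem 3.1:** Write $e_i=|x_i-x_i^*|$ and $f_i=f_i(d,x_i)$.

*Step 1: the estimate on $A$.* Let $(d,x)\in D\times A$. By (3.2) and (3.6),

$$|u_k-U_{i,k}|\le\sum_{j\ne i}p_{j,k}\mu_je_j.\tag{3.10}$$

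We also have

$$p_{i,k}f_i\le\kappa_{i,k}U_{i,k},\qquad(x_k-\omega_k)_+\le\eta_ke_k.\tag{3.11}$$

Both bounds are instances of $z\le\frac{Z}{Z+h}(z+h)$, which holds for $0\le z\le Z$ and $h\ge0$. For the first, take $(z,Z,h)=(p_{i,k}f_i,\ p_{i,k}F_i,\ f_k^*-p_{i,k}f_i^*)$. The second is trivial unless $x_k>\omega_k$, and then we take $(z,Z,h)=(x_k-\omega_k,\ c_k-\omega_k,\ \omega_k-x_k^*)$.

Choose $y_k:=\min(x_k,\omega_k)$, so that $0\le y\le\omega$ and $|x_k-y_k|\le\eta_ke_k$. Subtract (3.3) from (3.1). Using (3.5) and (3.11) in the first line, and Lemma 3.3 in the second, we get

$$\begin{aligned}|x_i^+-x_i^*|&\le\lambda_ie_i+|u_i-U_{i,i}|+\sum_k\kappa_{i,k}\,U_{i,k}\,\big|s(a_k-y_k,U_{i,k})-s(a_k-x_k,u_k)\big|\\&\le\lambda_ie_i+|u_i-U_{i,i}|+\sum_k\kappa_{i,k}\big(\eta_ke_k+|u_k-U_{i,k}|\big)\\&\le\sum_j\gamma_{i,j}e_j.\end{aligned}\tag{3.12}$$

The last line follows from (3.10), (3.7) and $\kappa_{i,i}=0$.

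*Step 2: a crude estimate on $S$.* Let $(d,x)\in D\times S$. By (H), the flow rejected by component $k$ satisfies

$$w_k:=\big(1-s(a_k-x_k,u_k)\big)u_k=(u_k+x_k-a_k)_+\le|u_k-f_k^*|+e_k.$$

Since $p_{i,k}f_i\le u_k$ and $p_{i,i}=0$, the value $x_i^+$ differs from $x_i-f_i+u_i$ by at most $\sum_kw_k$. Therefore

$$|x_i^+-x_i^*|\le e_i+|f_i-f_i^*|+|u_i-f_i^*|+\sum_kw_k.$$

By (3.4), $|f_i-f_i^*|\le Le_i$ and $|u_k-f_k^*|\le L\sum_je_j$. Hence there is a constant $K\ge1$ with $|x^+-x^*|\le K|x-x^*|$ on $D\times S$.

*Step 3: iteration.* Let $m$ be as in Definition 2.1, and choose $C\geq1$, $q\in(0,1)$ with $|\Gamma^k|\le Cq^k$ for all $k\ge0$. Along any solution, Step 2 gives $|e(t)|\le K^m|e(0)|$ for $t\le m$. Since $\Gamma$ is non-negative, (3.12) gives $0\le e(t)\le\Gamma^{t-m}e(m)$ for $t\ge m$. Consequently,

$$|x(t)-x^*|\le CK^mq^{t-m}|x(0)-x^*|\qquad\text{for all }t\ge0,$$

and $x^*$ is RGES. $\lhd$

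**Example 3.4:** Condition (3.8) does not follow from the other hypotheses. Take

$$n=2,\quad a=(20,10),\quad v=(2,1),\quad p_{1,2}=\tfrac12,\quad p_{2,1}=0,\quad f_i(x_i)=x_i.$$

Then (H) holds with $x^*=f^*=(2,2)$. Choose $A=S$, $L=\mu_1=\mu_2=1$ and $\omega=(2,8)$. With $\tau=s(10-y_2,\,1+x_1/2)$ we have

$$G_1-2=(1-\tau)\frac{x_1}{2}-(x_1-18)_+,\qquad G_2-2=-(x_2-8)_+.$$

For $y_2\le8$ we have $(1-\tau)(1+x_1/2)\le(x_1/2-1)_+$. Thus $G_1-2$ is a difference of two numbers in $[0,|x_1-2|/2]$. It follows that (3.5) holds with $\lambda_1=1/2$ and $\lambda_2=1/4$, and

$$\Gamma=\begin{bmatrix}1/2&5/22\\1/2&1/4\end{bmatrix}.$$

Both row sums are less than 1, so $x^*$ is GES. For this trapping region (3.8) fails, because $f_2^*+p_{1,2}(F_1-f_1^*)=11>a_2$. $\lhd$

## 4. The Stability Criterion for Freeways

Take $n\ge2$, $v_1=v>0$, $v_2=\dots=v_n=0$, $p_{i,i+1}=1$ for $i<n$, and $Q_n=1$. For demands that do not depend on $d$, system (3.1) becomes

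$$x_i^+=x_i-\phi_i+\phi_{i-1},\qquad i=1,\dots,n,\tag{4.1}$$

where $\phi_0=\min(a_1-x_1,v)$, $\phi_n=f_n(x_n)$, and $\phi_i=\min(a_{i+1}-x_{i+1},f_i(x_i))$ for $0<i<n$. Assumption (H) now reads $f_i(x_i^*)=f_i^*=v\le a_i-x_i^*$. Because some external inflows vanish, [1] treats this model by remarking that the network proof can be repeated. Theorem 3.1 covers it directly.

**Corollary 4.1:** *Let (4.1) satisfy (H) and have a trapping region $[b_1,c_1]\times\dots\times[b_n,c_n]\subseteq S$. Suppose that (3.4) holds for all $i$ and that (3.6) holds for $i<n$. Suppose that $\lambda_1,\dots,\lambda_n\ge0$ and $\omega_i\in[x_i^*,a_i)$, $i=2,\dots,n$, satisfy*

$$\big|z-x_i^*-\min(a_{i+1}-y,f_i(z))+\min(a_i-z,v)\big|\le\lambda_i|z-x_i^*|\tag{4.2}$$

*for $i<n$, $z\in[b_i,c_i]$, $y\in\{0,\omega_{i+1}\}$, and*

$$\big|z-x_n^*-f_n(z)+\min(a_n-z,v)\big|\le\lambda_n|z-x_n^*|\tag{4.3}$$

*for $z\in[b_n,c_n]$. Let $\Gamma$ be the tridiagonal matrix with $\gamma_{i,i}=\lambda_i$, $\gamma_{i,i+1}=\eta_{i+1}$ and $\gamma_{i+1,i}=\mu_i$. If $\rho(\Gamma)<1$, then $x^*$ is GES.*

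**Proof:** Put $\mu_n=L$ and $\omega_1=x_1^*$. The expression inside the absolute value on the left of (4.2) is monotone in $y$, so (4.2) holds for all $y\in[0,\omega_{i+1}]$. Together with (4.3), this is (3.5). Since $F_i\ge v>0$, we have $\kappa_{i,i+1}=1$, and all other $\kappa_{i,j}$ vanish. The sum over $k$ in (3.7) is zero because no two components feed the same component. Thus (3.7) is the stated matrix, and Theorem 3.1 applies. $\lhd$

This is [1, Corollary 4.1], with the denominator in its formula (4.13) read as $c_{i+1}-x_{i+1}^*$, in agreement with [1, (3.20)].

## 5. Concluding Remarks

The network criterion of [1] has been reduced to the scalar inequality (3.9), applied at the truncated state $y_k=\min(x_k,\omega_k)$. That inequality is two-sided, which makes the capacity condition unnecessary. It also remains valid for zero attempted inflow, which brings freeways within the same statement.

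Two matters lie outside this paper:

- the construction of small trapping regions, for which an algorithm in the freeway case is given in [1, Section 4];
- junction rules other than proportional merging, for which one would need an analogue of (3.9).
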